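\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\smin}{s_{\min}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Random matrices in an arbitrary basis]{Nearly exponential singularity bounds for random sign matrices in an arbitrary orthonormal basis, and random group circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

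\begin{document}
\begin{abstract}
Let $(A_i)$ be any orthonormal basis of the space of real $m\times m$ matrices. We prove that the sum $\sum_i\pm A_i$ with independent uniform signs is singular with probability at most $\exp(-m^{1-o(1)})$, uniformly in the basis. The exponent $1$ is optimal, and no independence between rows or entries is needed. The method also applies to random circulant matrices over a finite group $G$ of order $n$. Let $\rho$ be a non-trivial irreducible unitary representation of dimension $d$, and let the $\xi_g$ be iid, real, non-degenerate and locally sub-Gaussian. For each $\gamma\in(0,1/2)$ we show that the smallest singular value of $\sum_g\xi_g\rho(g)$ is at most $t$ with probability at most
\[
Cd^{7/2}n^{-1/2}\,t+C\exp\big(-c\min\{d,n^{1/2-\gamma}\}\big),
\]
where $C,c>0$ depend only on $\gamma$ and the law of the coefficients. For example, a uniformly random Cayley digraph of $\mathrm{PSL}_2(q)$ is singular with probability between $(c/q)^{q+1}$ and $Ce^{-cq}$.
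\end{abstract}
\maketitle

\section{Introduction}
An old problem in discrete probability is to estimate the chance that a random matrix is singular. For an $m\times m$ matrix of independent uniform signs, Koml\'os \cite{Kom} showed that it tends to zero. Kahn, Koml\'os and Szemer\'edi \cite{KKS} showed that it is exponentially small, and Tikhomirov \cite{Tik} found the rate $(1/2+o(1))^m$. For iid sub-Gaussian entries of mean zero and variance one, Rudelson and Vershynin \cite{RV} proved that the smallest singular value satisfies
\begin{equation}\label{RVbound}
\Pp(\smin\le t)\le C\sqrt m\,t+e^{-cm}.
\end{equation}
These proofs use the independence of the rows. The exponential bound for symmetric matrices \cite{CJMS} still uses large blocks of independent entries. In this paper we obtain exponential and nearly exponential bounds for matrices whose entries are uncorrelated linear forms in independent variables. Such matrices arise naturally from circulant matrices.

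\subsection{Random circulant matrices over finite groups}
Meckes \cite{Me1} proved that a random $n\times n$ circulant sign matrix is invertible with high probability, and Miller \cite{Mi} found the asymptotics of its singularity probability. Barrera and Manrique \cite{BM} brought the least common denominator of \cite{RV} to this model and obtained the bound $\Pp(\smin\le n^{-a})=O(n^{-2a})$, $0<a<1/4$, for general iid entries. Limit laws for the smallest singular value and for the minimum modulus of the associated polynomial were later obtained under moment assumptions in \cite{BM2} and \cite{CN}.

For a finite group $G$, the random $G$-circulant matrix is $\mathcal C_G=(\xi_{gh^{-1}})_{g,h\in G}$. Its global spectral behavior was studied by Meckes \cite{Me2} for abelian groups and by Adamczak \cite{Ad} for general groups. For its norm in the Gaussian case, see \cite{BKMZ}. It is unitarily equivalent to a direct sum of the blocks $\sum_g\xi_g\rho(g)$, where $\rho$ runs with multiplicity over the irreducible representations. In the cyclic case the blocks are scalars. The task in \cite{BM} is then to show that vectors of the form $(r\cos(2\pi jk/n-\theta))_j$ stay away from the integer lattice.

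We treat the opposite case of blocks of large dimension $d$. The entries of such a block are uncorrelated, apart from the symmetries forced by the type of $\rho$, but each of them may involve every coefficient. For locally sub-Gaussian coefficients, the class considered in \cite{BM}, we prove an analogue of \eqref{RVbound} with a larger polynomial factor. The error term is $e^{-cd}$ when $d\le|G|^{1/2-\gamma}$, and it is nearly exponential in the remaining range.

\subsection{Random matrices in an arbitrary basis}
The group enters only through Schur's orthogonality relations, and the underlying question is geometric. Rotate the cube $\{-1,1\}^{m^2}$ arbitrarily in the space of $m\times m$ matrices. How many of its vertices can be singular? We show that the proportion is at most $\exp(-m^{1-o(1)})$. To our knowledge, no bound of this strength was known for general rotations. For the standard cube it is weaker than the bound of \cite{KKS}.

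The proof estimates negative moments of the determinant. These are integrals of the characteristic function over matrices $Z$ of low rank. In place of a lower bound for a least common denominator, we bound the volume of those $Z$ at which the characteristic function is large. Following Kahn, Koml\'os and Szemer\'edi \cite{KKS}, who built on Hal\'asz \cite{Ha}, we do so by comparison with a lazier random matrix. Averaging over candidate kernel vectors is related to the inversion of randomness in \cite{Tik,CJMS}.

Two observations replace the independence of the rows. First, the integral defines a probability measure on pairs $(U,V)$, where $Z=UV^*$, and its two marginals describe the left and the right approximate kernel. If both marginals favor large matrices, then $U$ and $V$ are often large together, and in that region the comparison gains an exponential factor. Second, the resulting bound on a high moment is exactly the input needed for a lower moment at a finer scale. Iteration leads to exponentially small scales.

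The results are stated in Section~\ref{sec:main}. Section~\ref{sec:ball} contains the comparison, and Section~\ref{sec:mom} the iteration. The theorems are deduced in Sections~\ref{sec:A}--\ref{sec:C}. Two auxiliary lemmas are proved in the appendix.

\section{Main results}\label{sec:main}
\subsection{Random matrices in an arbitrary basis}
Let $\F$ be $\R$, $\C$ or the quaternions $\mathbb H$, and let $\beta=\dim_\R\F$. For matrices over $\F$, we write $\Tr$ for the real part of the trace, $\ip AB=\Tr A^*B$, $\|A\|_2=\ip AA^{1/2}$, and $\|A\|$ for the operator norm. A finite family $(A_i)$ in $\F^{m\times m}$ is \emph{isotropic} if
\[
\sum_i\ip{A_i}{Z}^2=\|Z\|_2^2\qquad\text{for all }Z\in\F^{m\times m}.
\]
Every orthonormal basis over $\R$ is isotropic. Throughout, $\xi_i$ and $\xi_g$ denote iid copies of a real random variable $\xi$.

\begin{theorem}\label{thmA}
Let $\xi$ be bounded, with mean zero and variance one, and let $\gamma\in(0,1/2)$. There is $C$, depending only on $\gamma$ and the law of $\xi$, such that for every isotropic family in $\F^{m\times m}$ and every $t\ge0$,
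\[
\Pp\Big(\smin\Big(\sum_i\xi_iA_i\Big)\le t\Big)\le C\exp(m^{11/12})\,t+C\exp(-m^{1-\gamma}).
\]
In particular, the sum is singular with probability at most $C\exp(-m^{1-\gamma})$.
\end{theorem}

For uniform signs in the standard basis, the first two rows agree with probability $2^{-m}$. Hence $1-\gamma$ cannot be replaced by a number larger than $1$. We do not know whether $Ce^{-cm}$ is an upper bound for every basis.

When the summands are small, the factor in front of $t$ becomes polynomial. As in \cite{BM}, we call $\xi$ \emph{locally sub-Gaussian} if its moment generating function is finite near zero.

\begin{theorem}\label{thmB}
Let $\xi$ be locally sub-Gaussian, with mean zero and variance one, and let $\gamma\in(0,1/2)$. There are $C,c,\delta>0$, depending only on $\gamma$ and the law of $\xi$, such that for every isotropic family in $\F^{m\times m}$ and every $t\ge0$ the following hold.
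\begin{itemize}
\item[(a)] If $\max_i\|A_i\|\le\delta$, then $\Pp\big(\smin(\sum_i\xi_iA_i)\le t\big)\le Cm^3t+C\exp(-m^{1-\gamma})$.
\item[(b)] If $\max_i\|A_i\|_2\le m^{-\gamma}$, then $\Pp\big(\smin(\sum_i\xi_iA_i)\le t\big)\le Cm^3t+Ce^{-cm}$.
\end{itemize}
\end{theorem}

We do not expect the power $m^3$ to be optimal.

\subsection{Random group circulant matrices}
\begin{theorem}\label{thmC}
Let $\xi$ be non-degenerate and locally sub-Gaussian, and let $\gamma\in(0,1/2)$. There are $C,c>0$, depending only on $\gamma$ and the law of $\xi$, with the following property. For every group $G$ of order $n$, every non-trivial irreducible unitary representation $\rho$ of dimension $d$, and every $t\ge0$,
\[
\Pp\Big(\smin\Big(\sum_{g\in G}\xi_g\rho(g)\Big)\le t\Big)\le \frac{Cd^{7/2}}{\sqrt n}\,t+C\exp\big(-c\min\{d,n^{1/2-\gamma}\}\big).
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $\xi$ be as in Theorem~\ref{thmC}. Suppose that $G$ has order $n$ and $k$ conjugacy classes, and that its non-trivial irreducible representations have dimension at least $D$. Then
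\[
\Pp(\smin(\mathcal C_G)\le t)\le\Pp\Big(\Big|\sum_g\xi_g\Big|\le t\Big)+Cn^{5/4}t+Ck\exp\big(-c\min\{D,n^{2/5}\}\big).
\]
In particular, if $G=\mathrm{PSL}_2(q)$ and $\xi$ is uniform on $\{0,1\}$, then
\[
(c/q)^{q+1}\le\Pp(\det\mathcal C_G=0)\le Ce^{-cq}.
\]
\end{corollary}

The example shows that the exponent cannot in general be improved by more than a logarithmic factor. The bounds give no information on blocks of bounded dimension, so they complement the results for cyclic groups.

\section{Small ball analysis near matrices of low rank}\label{sec:ball}
\subsection{Notation and the comparison matrices}
Fix a bounded symmetric random variable $\chi$ of variance one and a number $p\in(0,1/4]$. In Sections~\ref{sec:ball} and~\ref{sec:mom}, the constants $C,c$ depend only on $\chi$, while $C_p,c_p$ may also depend on $p$. This distinction matters. In all proofs $m$ is large in terms of the fixed parameters. For bounded $m$ the theorems follow by increasing $C$.

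A \emph{normalized Gaussian matrix} has independent $N(0,1/m)$ real coordinates. Fix $C_0$ such that any such matrix with at most $m$ rows and columns has norm at most $C_0$ with probability at least $0.999$. We write $P_V$ for the orthogonal projection onto the column space of $V$.

The function $q(\theta)=1-\E\cos\theta\chi$ takes values in $[0,2]$ and satisfies
\begin{equation}\label{q}
q(\theta+\theta')\le2q(\theta)+2q(\theta'),\qquad q(\theta)\le\theta^2/2,\qquad q(\theta)\ge\theta^2/4\ \text{ for }|\theta|\le c.
\end{equation}
Let $(B_i)$ be a finite family in $\F^{m\times m}$ with
\begin{equation}\label{frame}
0.9\|Z\|_2^2\le\sum_i\ip{B_i}Z^2\le1.1\|Z\|_2^2\qquad\text{for all }Z.
\end{equation}
Let $\zeta_{ik}$ be independent, each distributed as $\chi/\sqrt p$ with probability $p$ and equal to zero otherwise. For an integer $K\ge1$ put
\[
M_K=\frac1{\sqrt{mK}}\sum_{k=1}^K\sum_i\zeta_{ik}B_i,\qquad
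\Psi_K(Z)=\E e^{\ii m\ip{M_K}Z}=\prod_i\Big(1-p\,q\Big(\sqrt{\tfrac m{pK}}\ip{B_i}Z\Big)\Big)^K.
\]
Then $\Psi_K>0$, and
\begin{equation}\label{power}
\Psi_{K'}(Z)=\Psi_K(Z/L)^{L^2}\qquad\text{if }L^2=K'/K.
\end{equation}
Since $pq\le-\log(1-pq)\le2pq$, relations \eqref{q} and \eqref{frame} give $\Psi_K(Z+T)\ge\Psi_K(Z)^4e^{-3m\|T\|_2^2}$. Hence, for $L\ge3$ and all $Z,Z',Z''$,
\begin{equation}\label{split}
\Psi_K(Z)^{L^2}\le\exp\big(3m\|Z-Z'\|_2^2+mL^2\|Z-Z''\|_2^2\big)\,\Psi_K(Z')\,\Psi_K(Z'')^{L^2/8}.
\end{equation}

For $M\in\F^{m\times m}$ with singular values $\sigma_1,\dots,\sigma_m$ and for $t>0$, define
\[
D_t(M)=\prod_{l=1}^m(t^2+\sigma_l^2)^{1/2},\qquad f_t(M)=t^2(t^2+M^*M)^{-1}.
\]
On pairs $U,V\in\F^{m\times j}$ consider the measure
\[
\ud\nu_t=(m/2\pi)^{\beta jm}\exp\big(-\tfrac{mt}2(\|U\|_2^2+\|V\|_2^2)\big)\,\ud U\,\ud V,
\]
whose total mass is $t^{-\beta jm}$. Gaussian integration, first in $U$ and then in $V$, gives the standard formulas
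\begin{equation}\label{fourier}
D_t(M)^{-\beta j}=\int e^{\ii m\ip M{UV^*}}\ud\nu_t,\qquad
W_{K,j}(t):=\E D_t(M_K)^{-\beta j}=\int\Psi_K(UV^*)\,\ud\nu_t.
\end{equation}
Dilating $U$ and $V$ by $\sqrt L$ shows that
\begin{equation}\label{scale}
\int F(UV^*/L)\,\ud\nu_t=L^{\beta jm}\int F(UV^*)\,\ud\nu_{Lt}.
\end{equation}
We shall show that on suitable regions, raising $\Psi_K$ to the power $L^2$ gains more than this factor $L^{\beta jm}$.

\subsection{Averages along a subspace}
We use the Brascamp--Lieb inequality in Ball's form \cite{Ba}, as Rudelson and Vershynin did for small ball estimates in \cite{RV2}. It implies the following. If $e_i$ are unit vectors, $c_i>0$, $\sum_ic_ie_i\otimes e_i\le I$ and $g$ is a standard Gaussian vector, then for non-negative functions $F_i$,
\begin{equation}\label{BL}
\E\prod_iF_i(\ip{e_i}g)^{c_i}\le\prod_i\big(\E F_i(\ip{e_i}g)\big)^{c_i}.
\end{equation}

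\begin{lemma}\label{lemBL}
Let $\Pi$ be the orthogonal projection onto a real subspace $\T\subset\F^{m\times m}$ of dimension $N$. Suppose that $\|\Pi B_i\|_2^2\le8p$ for all but at most $k$ indices. Let $T$ be a centered Gaussian matrix with $\operatorname{Var}\ip TA\ge\|\Pi A\|_2^2/(4m)$ for every $A$. Then for all $Z$, $K$ and $L\ge1$,
\[
\E\,\Psi_K(Z+T)^{L^2/8}\le C^NL^{-0.8N+k}.
\]
\end{lemma}
\begin{proof}
After conditioning on an independent Gaussian summand, we may take $T=g/(2\sqrt m)$ with $g$ standard Gaussian in $\T$. Put $c_i=\|\Pi B_i\|_2^2/1.1$ and let $e_i$ be the direction of $\Pi B_i$. By \eqref{frame}, $\sum_ic_ie_i\otimes e_i\le I$, each $c_i\le1$, and $0.8N\le\sum_ic_i\le N$. Bound by $1$ the factors of the exceptional indices and those with $c_i=0$. Every other factor is at most $F_i(\ip{e_i}g)^{c_i}$, where
\[
F_i(u)=\exp\Big(-\frac{L^2}{30h_i^2}\,q(\theta_i+h_iu)\Big),\qquad h_i=\frac{\|\Pi B_i\|_2}{2\sqrt{pK}}\le\sqrt2,
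\]
and $\theta_i$ depends on $Z$. Cut the line into intervals of a small fixed length. If $\theta_*$ minimizes $q$ on one of them, then on that interval $q(\theta)\ge q(\theta-\theta_*)/4\ge(\theta-\theta_*)^2/16$. So the integral of $\exp(-L^2q/(30h_i^2))$ over the interval is at most $Ch_i/L$. The suprema of the $N(\theta_i,h_i^2)$ density over the intervals add up to at most $C/h_i$. Thus $\E F_i\le C/L$, and \eqref{BL} completes the proof.
\end{proof}

\subsection{Frequencies of full rank}
Given $L\ge3$, let $\Lambda=\Lambda(L,p)$ be a sufficiently large constant. Call $V\in\F^{m\times j}$ \emph{regular at scale $t$} if
\[
\|V\|\le C_0t^{-1/2},\qquad \smin(V)\ge\Lambda,\qquad \#\{i:\|B_iP_V\|_2^2>p\}\le jm/100.
\]
For $U$, use the same definition with $B_i^*$ in place of $B_i$. Let $\mathcal R_t$ be the set of pairs in which both matrices are regular at scale $t$.

\begin{lemma}\label{lemfull}
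For $1\le j\le m/100$, $0<t\le1$ and all $K$,
\[
\int_{\mathcal R_t}\Psi_K(UV^*)^{L^2}\ud\nu_t\le C^{jm}L^{-1.5\beta jm}\,W_{K,j}(t).
\]
\end{lemma}
\begin{proof}
Fix $X,Y\in\F^{m\times m}$ of norm at most $C_0$, and set
\[
U'=U+XV(V^*V)^{-1},\qquad V'=V+Y^*U'(U'^*U')^{-1}.
\]
This map is a composition of two shears, so it is injective and preserves Lebesgue measure. On $\mathcal R_t$, the matrices move by at most $C/\Lambda$ and the projections $P_U,P_V$ move by at most $C/\Lambda^2$, in operator norm. The image therefore lies in the set $\mathcal R'$ of pairs of rank $j$, with norms at most $2C_0t^{-1/2}$, such that
\[
\|B_iP_{V'}\|_2^2+\|P_{U'}B_i\|_2^2\le8p\quad\text{for all but at most }jm/50\text{ indices}.
\]
On $\mathcal R'$ the density of $\nu_t$ is at least $e^{-Cjm}$ times its maximum.

Write $Z=UV^*$ and $Z'=U'V'^*$, so that $Z'=Z+XP_V+P_{U'}Y$. Put $Z''=Z'-XP_{V'}-P_{U'}Y$. Then $\|Z-Z'\|_2^2\le Cj$ and $\|Z-Z''\|_2^2\le Cj/\Lambda^4\le j/L^2$. By \eqref{split} and a change of variables, the integral in the statement is at most
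\[
C^{jm}\int_{\mathcal R'}\Psi_K(Z')\,\Psi_K(Z'-XP_{V'}-P_{U'}Y)^{L^2/8}\,\ud\nu_t(U',V').
\]
Average this bound over independent normalized Gaussian matrices $X,Y$. Their norms are at most $C_0$ with probability greater than $1/2$, so the restriction can be dropped at the cost of a factor $2$.

For fixed $(U',V')$, let $\T$ be the space of all matrices $XP_{V'}+P_{U'}Y$. It has dimension $\beta j(2m-j)$, and $\|\Pi A\|_2^2\le\|AP_{V'}\|_2^2+\|P_{U'}A\|_2^2$. Lemma~\ref{lemBL} applies with $k=jm/50$. Finally, $0.8\beta j(2m-j)-jm/50\ge1.5\beta jm$.
\end{proof}

\subsection{Frequencies of rank two}
For Theorem~\ref{thmB} we also need a version in which only one singular value of $UV^*$ is known to be large.

\begin{lemma}\label{lemtwo}
Suppose that $\|B_i\|^2\le p$ for every $i$. For $j=2$, $e^{-m}\le t\le m^{-1/2}$ and all $K$,
\[
\int_{\|UV^*\|\ge\Lambda}\Psi_K(UV^*)^{L^2}\ud\nu_t\le C^mL^{-2.3\beta m}\,W_{K,2}(t^7)+t^m.
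\]
\end{lemma}
\begin{proof}
If $\smin(V)<t^3$, then one column of $V$ is within $\sqrt2\,t^3$ of the span of the other. So the set where $\max(\|U\|,\|V\|)>1/t$ or $\smin(V)<t^3$ has $\nu_t$-measure at most
\[
t^{-2\beta m}\big(2e^{-cm/t}+2(Ct^{7/2})^{\beta(m-1)}\big)\le t^m.
\]
Divide the rest of the domain into at most $Cm$ pieces on which $\sigma\le\|UV^*\|<2\sigma$, where $\sigma\ge\Lambda$. Fix a piece. For $\|X\|,\|Y\|\le C_0$ set
\[
U'=U+XV(V^*V)^{-1},\qquad V'=(I+Y/\sigma)^*V.
\]
This map is injective, and its Jacobian lies between $C^{-m}$ and $C^m$. We have $\|P_V-P_{V'}\|\le C/\sigma$ and $Z'=(Z+XP_V)(I+Y/\sigma)$. With $Z''=Z'-XP_{V'}-Z'Y/\sigma$, the differences $Z-Z'$ and $Z-Z''$ have rank at most $6$, and
\[
\|Z-Z'\|_2\le C,\qquad\|Z-Z''\|_2\le C/\sigma\le1/L.
\]
On the image, $\|U'\|,\|V'\|\le t^{-7/2}$, the matrix $V'$ has rank two, and $\|Z'\|\ge\sigma/2$. On the set defined by these conditions, the density of $\nu_{t^7}$ is at least $e^{-Cm}$ times the maximum density of $\nu_t$.

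Now use \eqref{split}, change variables and average over $X,Y$, as in Lemma~\ref{lemfull}. Let $u$ be a top left singular vector of $Z'$, and let $\T$ be the space of all matrices $XP_{V'}+P_uY$. Then $\dim\T=\beta(3m-2)$ and $\|\Pi B_i\|_2^2\le3p$. The Gaussian matrix $T=XP_{V'}+Z'Y/\sigma$ satisfies
\[
m\operatorname{Var}\ip TA\ge\|AP_{V'}\|_2^2+\tfrac14\|P_uA\|_2^2\ge\tfrac14\|\Pi A\|_2^2.
\]
By Lemma~\ref{lemBL} with $k=0$, the piece contributes at most $C^mL^{-2.3\beta m}W_{K,2}(t^7)$. Sum over the pieces.
\end{proof}

\section{Negative moments of the determinant}\label{sec:mom}
The starting point is information at moderate scales, given by two lemmas that are proved in the appendix. A centered variable $Y$ is \emph{$v$-sub-Gaussian} if $\E e^{uY}\le e^{u^2v^2/2}$ for all real $u$.

\begin{lemma}\label{lemmacro}
Let $M=m^{-1/2}\sum_i\zeta_iB_i$, where \eqref{frame} holds and the $\zeta_i$ are independent, centered, of variance one, and bounded by $b$. Let $m\ge m_0(b)$ and $m^{-1/10}\le\tau\le1$, and let $\Theta\ge0$ be a deterministic matrix.
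\begin{itemize}
\item[(i)] We have $\E\Tr f_\tau(M)\le C\tau m$, with $C$ absolute.
\item[(ii)] After centering, $\Tr\Theta f_\tau(M)$ is $C_b\tau^{-2}(\|\Theta\|\Tr\Theta/m)^{1/2}$-sub-Gaussian, and $\log D_\tau(M)$ is $C_b\tau^{-2}$-sub-Gaussian.
\item[(iii)] If $(B_i)$ is isotropic and $\Gamma$ is a normalized Gaussian matrix, then
\[
\E\Tr\Theta f_\tau(M)\le C\tau\Tr\Theta,\qquad|\E\log D_\tau(M)-\E\log D_\tau(\Gamma)|\le C_bm^{4/5}.
\]
\end{itemize}
\end{lemma}

The lemma applies to $M_K$ uniformly in $K$: take $K$ copies of the family $(B_i/\sqrt K)$ and $b=C/\sqrt p$.

\begin{lemma}\label{lemdeloc}
Let $(B_i)$ be isotropic. There is $\tau_0=\tau_0(p)>0$ with the following property. For $1\le j\le m$, let $\mathcal B_j$ be the event that one of the sets
\[
\{i:\Tr B_if_{\tau_0}(M_K)B_i^*>p/2\},\qquad\{i:\Tr B_i^*f_{\tau_0}(M_K^*)B_i>p/2\}
\]
has more than $jm/100$ elements. Then $\Pp(\mathcal B_j)\le e^{-c_pjm}$ for all $K$.
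\end{lemma}

The next proposition is the core of the paper.

\begin{proposition}\label{prop}
There is $C_1=C_1(\chi)$ such that the following holds for every $\gamma\in(0,1/2)$ and all $m\ge m_0(\gamma,p,\chi)$.
\begin{itemize}
\item[(a)] There is an integer $K_0=K_0(\gamma,\chi)\ge2$, independent of $p$, such that if $(B_i)$ is isotropic, $K\ge K_0$ and $t\ge\exp(-m^{1-\gamma})$, then
\[
W_{K,2}(t)\le e^{C_1m},\qquad W_{K,1}(t)\le\exp\big(-\beta\,\E\log D_{m^{-1/10}}(M_K)+2m^{10/11}\big).
\]
\item[(b)] There is $c_1=c_1(\gamma,\chi)>0$ such that if $p=1/4$, $\max_i\|B_i\|_2^2\le p$, $K\ge m^\gamma$ and $t\ge e^{-c_1m}$, then $W_{K,2}(t)\le e^{C_1m}$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $s_0\ge4$ be a power of two, to be chosen at the end. Put
\[
y=s_0/m,\qquad\eta=y^{1/10},\qquad\varepsilon=y^{1/12}.
\]
We assume that $y$ is sufficiently small in terms of $p$ and $\chi$. For an integer $1\le j\le s_0$ and $0<s\le s_0$, define
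\[
x=j/m,\qquad t_{j,s}=\eta e^{-s/j},\qquad\Xi_{j,s}=(D_\eta/D_{t_{j,s}})^{\beta j}.
\]
Then $1\le\Xi_{j,s}\le e^{\beta sm}$ and $\Xi_{j,s/2}^2=\Xi_{2j,s}$. Clearly $\Xi_{j,s}$ increases with $s$. It also increases with $j$. Indeed, a singular value $\eta\sqrt u$ contributes the factor $\big((e^{-2s/j}+u)/(1+u)\big)^{-\beta j/2}$, which increases with $j$ by the power mean inequality. We say that $M_K$ has \emph{property $(j,s)$} if
\[
\E\,\Xi_{j,s}(M_K)\le e^{\varepsilon jm}.
\]

\medskip\noindent\textbf{Step 1. Moderate scales.}
We use the identity
\begin{equation}\label{logD}
\log(D_v/D_u)=\int_u^v\Tr f_\tau\,\frac{\ud\tau}\tau.
\end{equation}
Together with $D_1\ge1$, Lemma~\ref{lemmacro}(i) and Jensen's inequality, it shows that $\ell_K=\E\log D_\eta(M_K)$ satisfies $|\ell_K|\le Cm$. By Jensen's inequality again,
\begin{equation}\label{lower}
W_{K,j}(t)\ge e^{-\beta j\ell_K}\ge e^{-Cjm}\qquad\text{for }t\le\eta.
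\end{equation}

Let $v=x^{1/10}$. By \eqref{logD}, $-\log D_{x^5}\le-\log D_v+5\log(1/x)\Tr f_v$. The right side has mean at most $-\E\log D_v+Cvm\log(1/x)$, and after centering it is $C_pv^{-2}\log(1/x)$-sub-Gaussian. Since $x\le y$ is small, we obtain
\begin{equation}\label{moderate}
\log W_{K,j}(x^5)\le-\beta j\,\E\log D_{x^{1/10}}(M_K)+x^{1/11}jm\le-\beta j\ell_K+2y^{1/11}jm.
\end{equation}
The last inequality uses \eqref{logD} and Lemma~\ref{lemmacro}(i).

Let $\Omega$ be the event $|\log D_\eta(M_K)-\ell_K|\le y^{1/11}m$. Since $2/11+2/5<3/5$, Lemma~\ref{lemmacro}(ii) gives $\Pp(\Omega^c)\le\exp(-y^{3/5}m^2)$. For $t\ge t_{j,s}$, the variables
\begin{equation}\label{negl}
\Xi_{j,s},\qquad D_t^{-\beta j},\qquad e^{\beta j\ell_K}D_t^{-\beta j}
\end{equation}
are bounded by $\exp(Cy\log(1/y)m^2)$. So $\Omega^c$ contributes at most $0.01$ to each of their expectations.

\medskip\noindent\textbf{Step 2. Two consequences.}
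Suppose that $M_K$ has property $(J,s)$ and $\varepsilon J\le j\le J$. Restricting to $\Omega$ and using $\Xi_{j,s}\le\Xi_{J,s}$, we get
\begin{equation}\label{crude}
W_{K,j}(t)\le e^{Cjm}\,\E\,\Xi_{J,s}+0.01\le e^{C'jm}\qquad\text{for }t\ge t_{j,s},
\end{equation}
where $C'$ does not depend on $p$ or $y$.

In the other direction, suppose that
\begin{equation}\label{growth}
W_{K,j}(t)\le t^{-2\beta j(j-1)}\big(\log\tfrac1t\big)^{Cj^2}W_{K,j}(x^5)\qquad\text{whenever }t_{j,s}\le t\le x^5.
\end{equation}
At $t=t_{j,s}$ the prefactor is at most $t^{-Cj^2}\le\exp(Cy\log(1/y)jm)$. If the range in \eqref{growth} is empty, we simply have $W_{K,j}(t_{j,s})\le W_{K,j}(x^5)$. In both cases \eqref{moderate} and the definition of $\Omega$ give
\[
\E\,\Xi_{j,s}\le\exp(Cy^{1/11}jm)+0.01\le e^{\varepsilon jm}.
\]
Thus \eqref{growth} implies property $(j,s)$. The range is empty for $j=s=s_0$, so every $M_K$ has property $(s_0,s_0)$.

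\medskip\noindent\textbf{Step 3. The inductive step.}
Let $\vartheta=1/2$ in case (a) and $\vartheta=1$ in case (b). Let $L_0$ be a large integer depending only on $\chi$.

\medskip\noindent\textbf{Claim.} \emph{Suppose that $M_K$ and $M_{K'}$ have property $(J,s)$, that $L^2=K'/K\in[L_0^2,2L_0^2]$, and that $\sqrt\varepsilon J\le j\le J/2$. Then $M_{K'}$ satisfies \eqref{growth} with $\vartheta s$ in place of $s$. In particular it has property $(j,\vartheta s)$.}

\medskip
Fix $t\in[t_{j,\vartheta s},x^5]$. By \eqref{power}, \eqref{fourier} and \eqref{scale},
\[
\ud\pi=\frac{L^{\beta jm}}{W_{K',j}(t)}\,\Psi_K(UV^*)^{L^2}\ud\nu_{Lt}
\]
is a probability measure. Lemma~\ref{lemfull}, \eqref{lower} and \eqref{crude} give
\begin{equation}\label{joint}
\pi(\mathcal R_{Lt})\le C^{jm}L^{-\beta jm/2}\,\frac{W_{K,j}(Lt)}{W_{K',j}(t)}\le0.1,
\end{equation}
provided $L_0$ is large. This fixes $L_0$, independently of $p$ and $y$.

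We next compute the marginals of $\pi$. Let $\Q$ be the law of $M=M_{K'}$ tilted by the weight $D_t(M)^{-\beta j}$. Integrating out $U$ in \eqref{fourier} shows that $V$ has the law of
\begin{equation}\label{marg}
(Lt)^{-1/2}f_t(M)^{1/2}\,\Gamma,
\end{equation}
where $M$ has law $\Q$ and $\Gamma$ is an independent normalized Gaussian $m\times j$ matrix. The same holds for $U$, with $M^*$ in place of $M$.

In case (b), let $\mathcal B_j$ be the empty event. In case (a), we use \eqref{lower}, \eqref{negl}, the Cauchy--Schwarz inequality and $\Xi_{j,s/2}^2\le\Xi_{J,s}$ to get
\[
\Q(\mathcal B_j)\le0.01+e^{\beta y^{1/11}jm}\big(e^{\varepsilon Jm}\,\Pp(\mathcal B_j)\big)^{1/2}\le0.1.
\]
The last inequality follows from Lemma~\ref{lemdeloc}, because $\varepsilon J\le\sqrt\varepsilon j$ and $y$ is small.

Put $\tau=t^{3/4}/\sqrt x\ge t$. Let $\mathcal E$ be the event that $M$ has at least $2j-1$ singular values in $[0,\tau]$, and fix $M\in\mathcal E\setminus\mathcal B_j$. A normalized Gaussian $(2j-1)\times j$ matrix has smallest singular value at least $c\sqrt x$ with probability at least $0.999$. (On the event that its norm is at most $C\sqrt x$, take a $u$-net of the unit sphere with at most $2\beta j(C/u)^{\beta j-1}$ points. The image of a given point has norm at most $Cu\sqrt x$ with probability at most $(C'u)^{\beta(2j-1)}$. Now choose $u$ small.) Since $f_t(M)$ has $2j-1$ eigenvalues at least $t^2/(2\tau^2)$, with probability at least $0.99$ the matrix $V$ in \eqref{marg} satisfies
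\[
\|V\|\le C_0(Lt)^{-1/2},\qquad\|MV\|\le C_0\sqrt t,\qquad\smin(V)\ge\frac{c\,x\,t^{-1/4}}{\sqrt L}\ge\frac{c\,x^{-1/4}}{\sqrt L}\ge\Lambda.
\]
Such a $V$ is regular at scale $Lt$. In case (b) the third condition of regularity is automatic. In case (a) we have $\|MP_V\|\le C_0\sqrt t/\Lambda\le\tau_0$. Hence $\|f_{\tau_0}(M)^{-1/2}P_V\|^2\le2$, that is, $P_V\le2f_{\tau_0}(M)$. The third condition then follows from $M\notin\mathcal B_j$.

The same argument applies to $U$. Under $\pi$, each of $U$ and $V$ is therefore regular with probability at least $0.99\,\Q(\mathcal E\setminus\mathcal B_j)$. By \eqref{joint},
\[
1.98\,\Q(\mathcal E\setminus\mathcal B_j)-1\le\pi(\mathcal R_{Lt})\le0.1,
\]
and so $\Q(\mathcal E^c)\ge1/3$.

Put $t_+=t^{3/4}$. On $\mathcal E^c$,
\[
D_{t_+}/D_t\le(t_+/t)^{2j-2}\exp\big(mt_+^2/(2\tau^2)\big)=(t_+/t)^{2j-2}e^{j/2}.
\]
Consequently,
\[
W_{K',j}(t)\le3\,\E\big[D_t^{-\beta j};\mathcal E^c\big]\le3e^{\beta j^2/2}(t_+/t)^{2\beta j(j-1)}\,W_{K',j}(t_+).
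\]
After at most $C\log\log(1/t)$ repetitions the scale exceeds $x^5$. The ratios $t_+/t$ telescope, and \eqref{growth} follows. This proves the claim.

\medskip\noindent\textbf{Step 4. Iteration.}
Let $\kappa$ be the largest power of two not exceeding $\varepsilon^{-1/2}$. Put $J_0=s_0$ and $J_{l+1}=\max\{2,J_l/\kappa\}$, and stop when $J_r=2$. Then $r\le1+\log m/\log\kappa$. By induction, $M_{K'}$ has property $(J_l,\vartheta^ls_0)$ for every $K'\ge(2L_0^2)^l$: at each step apply the claim with $K=\lfloor K'/L_0^2\rfloor$. By \eqref{crude},
\[
W_{K,2}(t)\le e^{2C'm}\qquad\text{for }K\ge(2L_0^2)^r\text{ and }t\ge\exp(-\vartheta^rs_0/2).
\]

In case (b), choose $y\in[y_0/2,y_0]$, where the constant $y_0$ is so small that $\log(2L_0^2)/\log\kappa\le\gamma/2$. Then $(2L_0^2)^r\le m^\gamma$, and (b) holds with $c_1=y_0/4$.

In case (a), choose $y\in[m^{-\gamma/2}/2,m^{-\gamma/2}]$. Then $r\le1+50/\gamma$ and $2^{-r-1}s_0\ge m^{1-\gamma}$ for large $m$. Put $K_0=(2L_0^2)^{\lceil2+50/\gamma\rceil}$. The first inequality in (a) follows. For the second, apply the claim once more, with $J=2$ and $j=1$. The prefactor in \eqref{growth} is now $(\log\frac1t)^C\le m^C$. We conclude by the first inequality in \eqref{moderate}, with $x=1/m$.
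\end{proof}

\section{Proof of Theorem~\ref{thmA}. Singularity in an arbitrary basis}\label{sec:A}
We may assume $\gamma\le1/11$. Let $\varphi$ be the characteristic function of $\xi$, and put $M=m^{-1/2}\sum_i\xi_iA_i$. Take $B_i=A_i$ and $\chi=(\xi-\xi')/\sqrt2$, where $\xi'$ is an independent copy of $\xi$. Let $K=K_0(\gamma/2,\chi)$ and $p=1/(2K)$. This choice is possible because $K_0$ does not depend on $p$. Since $q(\sqrt2\theta)=1-|\varphi(\theta)|^2$,
\[
|\varphi(\theta)|\le1-\tfrac12q(\sqrt2\theta)\le\big(1-p\,q(\sqrt2\theta)\big)^K.
\]
Thus $|\E e^{\ii m\ip MZ}|\le\Psi_K(Z)$, and \eqref{fourier} gives $\E D_t(M)^{-\beta}\le W_{K,1}(t)$.

Let $v=m^{-1/10}$ and $\ell=\E\log D_v(M_K)$. Apply Lemma~\ref{lemmacro}(iii) to both $M$ and $M_K$, and Lemma~\ref{lemmacro}(ii) to $M$. Outside an event of probability at most $e^{-m}$, we find $\log D_v(M)\le\ell+2m^{10/11}$. If $\smin(M)\le t\le v$, then $D_t(M)\le\sqrt2\,(t/v)D_v(M)$. Markov's inequality and Proposition~\ref{prop}(a) now give
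\[
\Pp(\smin(M)\le t)\le\exp(Cm^{10/11})\,t^\beta+e^{-m}\qquad\text{for }\exp(-m^{1-\gamma/2})\le t\le v.
\]
For smaller $t$ use monotonicity, and for $t>v$ the theorem is trivial. Since $\smin(M)\le\smin(\sum_i\xi_iA_i)$, the proof is complete.\qed

\section{Proof of Theorem~\ref{thmB}. A polynomial bound for the smallest singular value}\label{sec:B}
We add a Gaussian matrix of variance $u$ and show that the expected trace of the resolvent is close to a polynomial in $u$. The Gaussian matrix is then removed by Markov's polynomial inequality. This use of the inequality is modeled on the polynomial method of Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV}.

Put $M=m^{-1/2}\sum_i\xi_iA_i$. Let $t_*=\exp(-m^{1-\gamma/2}/7)$ in case (a), and $t_*=e^{-c_1m/7}$ in case (b), where $c_1\le1$ is given by Proposition~\ref{prop} for $\gamma/2$. By monotonicity and scaling, it suffices to prove
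\begin{equation}\label{goal}
\Pp(\smin(M)\le t)\le Cm^{7/2}t\qquad\text{for }t_*\le t\le1/m.
\end{equation}

\subsection{Fourier representation}
For $A\in\F^{m\times m}$ define
\[
\Phi(A)=\Tr(t^2+A^*A)^{-1},\qquad P(A)=\Phi(A)D_t(A)^{2\beta}.
\]
The number $D_t(A)^{2\beta}$ is the determinant of $t^2+A^*A$ as a real linear map. So $P$ is a polynomial of degree at most $2\beta m$ in the real coordinates of $A$. By the inequality of arithmetic and geometric means,
\[
0\le P(A)\le m\big(1+\|A\|_2^2/m\big)^{\beta m}.
\]

For $r\ge2$, the $L^r$ norm of $\|\sum_i\xi_iA_i\|_2$ is at most $C(m+r)$. Indeed, symmetrization and the contraction principle \cite[Lemma~4.6]{LT} reduce this to two-sided exponential variables. For these it follows from the Poincar\'e inequality, since the function is $1$-Lipschitz and its mean is at most $Cm$. Hence, for an independent normalized Gaussian matrix $\Gamma$,
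\begin{equation}\label{Pnorm}
\E P(M+\sqrt u\,\Gamma)^2\le C^m\qquad(0\le u\le1).
\end{equation}
By \eqref{fourier} with $j=2$,
\[
h(u):=\E\,\Phi(M+\sqrt u\,\Gamma)=\int H_u(UV^*)\,\ud\nu_t,\qquad H_u(Z)=\E\big[P(M+\sqrt u\,\Gamma)e^{\ii m\ip{M+\sqrt u\Gamma}Z}\big].
\]

\subsection{Large frequencies}
Put $\theta_i=\sqrt m\ip{A_i}Z$ and $w_i=1-|\varphi(\theta_i)|^2$. In the Hoeffding decomposition of $\exp(\ii\sum_i\theta_i\xi_i)$, the component indexed by a set $S$ has squared norm $\prod_{i\in S}w_i\prod_{i\notin S}(1-w_i)$. The sum of these numbers over $|S|\le2\beta m$ is at most $2^{2\beta m}\prod_i(1-w_i/2)$. For fixed $\Gamma$, the polynomial $P(M+\sqrt u\,\Gamma)$ has no components with $|S|>2\beta m$. So the Cauchy--Schwarz inequality and \eqref{Pnorm} give $|H_u(Z)|\le C^m\exp(-\sum_iw_i/4)$.

Let $a\chi$ have the law of $\xi-\xi'$ conditioned on a large symmetric interval, with $a>0$ chosen so that $\chi$ has variance one. Then $1-|\varphi(\theta)|^2\ge8c_2q(a\theta)$ for some $c_2>0$. Therefore
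\begin{equation}\label{Hbound}
|H_u(Z)|\le C^m\exp\Big(-2c_2\sum_iq(a\theta_i)\Big).
\end{equation}
Let $\mu_0>0$ be a small constant. We divide the indices into $R$ classes $S_1,\dots,S_R$ and attach a comparison matrix to each.

\medskip\noindent\textbf{Case (a).} Take $R=1$, $B_i=A_i$, $K=K_0(\gamma/2,\chi)$, $p=\mu_0/K$ and $\delta=\sqrt p$.

\medskip\noindent\textbf{Case (b).} Take $R=\lfloor m^\gamma\rfloor$, $B_i=\sqrt RA_i$, $p=1/4$ and $K=\lfloor4\mu_0R\rfloor\ge m^{\gamma/2}$. Then $\|B_i\|_2^2\le m^{-\gamma}\le p$. We use the matrix Bernstein inequality \cite{Tr}: if $\Sigma$ is a sum of independent positive semidefinite real $N\times N$ matrices, each of norm at most $b$, then
\begin{equation}\label{bern}
\Pp(\|\Sigma-\E\Sigma\|\ge w)\le2N\exp\Big(-\frac{w^2}{2b\|\E\Sigma\|+bw}\Big).
\end{equation}
Assign the indices to the classes independently and uniformly. Apply \eqref{bern} to $\sum_{i\in S_l}B_i\otimes B_i$, which has mean $I$, with $w=0.1$ and $b=m^{-\gamma}$. It follows that for some assignment every class satisfies \eqref{frame}.

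\medskip
In both cases $\mu=pK/R$ lies in $[\mu_0/2,\mu_0]$. Let $\Psi_K^{(l)}$ be the characteristic function attached to $S_l$, and put $L^2=c_2/\mu$ and $L'=1/(a\sqrt\mu)$. The ratio $L'/L$ depends only on $\xi$. We have
\[
\Psi_K^{(l)}(Z/L')\ge\exp\Big(-2\mu R\sum_{i\in S_l}q(a\theta_i)\Big).
\]
By \eqref{Hbound} and the inequality of arithmetic and geometric means,
\[
|H_u(Z)|\le\frac{C^m}R\sum_{l=1}^R\Psi_K^{(l)}(Z/L')^{L^2}.
\]
Now apply \eqref{scale}, Lemma~\ref{lemtwo} at scale $L't$, and Proposition~\ref{prop} at scale $(L't)^7\ge t_*^7$. This gives
\begin{equation}\label{minor}
\int_{\|UV^*\|\ge L'\Lambda}|H_u(UV^*)|\,\ud\nu_t\le(CL)^{2\beta m}\big(L^{-2.3\beta m}+(L't)^m\big)\le1.
\end{equation}
Here $C$ depends only on the law of $\xi$. The last inequality holds if we first fix $\mu_0$ small and then take $m$ large.

\subsection{Small frequencies}
Shifting the Gaussian variable shows that
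\[
H_u(Z)=e^{-um\|Z\|_2^2/2}Q_Z(u),\qquad Q_Z(u)=\E\big[e^{\ii m\ip MZ}P(M+\sqrt u\,\Gamma+\ii uZ)\big],
\]
where $P$ is evaluated at complex values of its real coordinates. The function $Q_Z$ is a polynomial in $u$ of degree at most $2\beta m$.

Let $Z$ have rank at most two and norm less than $L'\Lambda$. Then $\|Z\|_2^2/2\le C_2:=(L'\Lambda)^2$, and \eqref{Pnorm} gives $|Q_Z|\le C^me^{C_2m}$ on $[0,1]$. Replace the exponential by its Taylor polynomial of degree $m^2-1$. After integration over these $Z$, the error is at most
\[
t^{-2\beta m}\,C^me^{C_2m}\,\frac{(C_2m)^{m^2}}{(m^2)!}\le1,
\]
because $t\ge e^{-m}$. Together with \eqref{minor}, this shows that $h$ is within $2$, on $[0,1]$, of a real polynomial $Q$ of degree at most $2m^2$.

Markov's polynomial inequality gives $\sup_{[0,1]}|Q'|\le8m^4\sup_{[0,1]}|Q|$. With $u_0=1/(16m^4)$, it follows that $\sup_{[0,1]}|Q|\le2\sup_{[u_0,1]}|Q|$. Hence
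\begin{equation}\label{extra}
h(0)\le2\sup_{u_0\le u\le1}h(u)+6.
\end{equation}

For $u\ge u_0$ we argue as in the smoothed analysis of Sankar, Spielman and Teng \cite{SST}. The $l$-th diagonal entry of $(t^2+A^*A)^{-1}$ is at most $(t^2+d_l^2)^{-1}$, where $d_l$ is the distance from the $l$-th column of $A$ to the span of the others. Take $A=M+\sqrt u\,\Gamma$ and condition on $M$ and on the other columns. Then $d_l$ is at least the absolute value of a real Gaussian variable of variance $u/m$. Thus
\[
t^2h(u)\le Cm\,t\sqrt{m/u}\le Cm^{7/2}t.
\]
Since $\Pp(\smin(M)\le t)\le2t^2h(0)$, inequality \eqref{extra} implies \eqref{goal}.\qed

\section{Proof of Theorem~\ref{thmC} and Corollary~\ref{cor}. Random group circulant matrices}\label{sec:C}
\begin{proof}[Proof of Theorem~\ref{thmC}]
Since $\sum_g\rho(g)=0$, we may center $\xi$, and we normalize its variance to one. By the Frobenius--Schur classification, the real span of $\rho(G)$ is $*$-isomorphic to $\F^{m\times m}$, where $(\F,m)$ is $(\R,d)$, $(\C,d)$ or $(\mathbb H,d/2)$. The isomorphism preserves the smallest singular value, and $n\ge\beta m^2$.

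The symmetric operator $Z\mapsto\sum_g\ip{\rho(g)}Z\rho(g)$ commutes with left and right multiplication by $\rho(G)$. Its eigenspaces are two-sided ideals of a simple algebra, so it is a scalar. Its trace is $nm$. Therefore the family $A_g=\sqrt{\beta m/n}\,\rho(g)$ is isotropic, and
\[
\|A_g\|\le m^{-1/2},\qquad\|A_g\|_2=m\sqrt{\beta/n}.
\]
If $d\le n^{(1-\gamma)/2}$, then $\|A_g\|_2\le2n^{-\gamma/2}\le m^{-\gamma/2}$ for large $m$, and we apply Theorem~\ref{thmB}(b). Otherwise we apply Theorem~\ref{thmB}(a) with $\gamma/2$, noting that $m^{1-\gamma/2}\ge\frac12n^{1/2-\gamma}$. In both cases the linear term is $Cm^3\sqrt{\beta m/n}\,t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Sum Theorem~\ref{thmC}, with $\gamma=1/10$, over the non-trivial irreducible representations. Since $\sum_\rho d_\rho^2=n$, we have $\sum_\rho d_\rho^{7/2}\le n^{7/4}$. This proves the first inequality.

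For $\mathrm{PSL}_2(q)$ with $q$ large, $n$ is of order $q^3$, $k\le q+1$ and $D\ge(q-1)/2$. Also $\Pp(\sum_g\xi_g=0)=2^{-n}$. The upper bound follows.

For the lower bound, let $H$ be a Borel subgroup. It has index $q+1$ and order at most $q^2$. With probability at least $(c/q)^{q+1}$, the sum of the $\xi_g$ over every left coset of $H$ equals $\lfloor|H|/2\rfloor$. On this event $\mathcal C_G$ sends the indicators of all right cosets of $H$ to the same vector, so it is singular.
\end{proof}

\appendix
\section{Proofs of Lemma~\ref{lemmacro} and Lemma~\ref{lemdeloc}}
\begin{proof}[Proof of Lemma~\ref{lemmacro}]
The arguments are standard. In particular, the Gaussian comparison is a simple case of the universality principle of Brailovskaya and van Handel \cite{BvH}. Regard all matrices as real linear maps, which changes traces by the factor $\beta$. Put
\[
H_i=\frac1{\sqrt m}\begin{pmatrix}0&B_i\\B_i^*&0\end{pmatrix},\qquad\mathcal G=\Big(\sum_i\zeta_iH_i-\ii\tau\Big)^{-1},\qquad\Theta'=0\oplus\Theta.
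\]
Then $F=\Tr\Theta f_\tau(M)$ equals $\tau/\beta$ times the imaginary part of $\operatorname{tr}\Theta'\mathcal G$, where $\operatorname{tr}$ is the usual complex trace. By \eqref{frame},
\[
\|H_i\|_2\le\frac C{\sqrt m},\qquad\sum_iH_i^2\le CI,\qquad\sum_i|\operatorname{tr}H_iY|^2\le\frac Cm\|Y\|_2^2.
\]
So the numbers $e_i=\|H_i\mathcal G\Theta'^{1/2}\|_2^2$ satisfy $\sum_ie_i\le C\tau^{-2}\Tr\Theta$ and $e_i\le C\|\Theta\|/(m\tau^2)$.

If $\zeta_i$ changes by $z$, with $|z|\le2b$, the new resolvent is
\[
\mathcal G'=\mathcal G-z\mathcal G'H_i\mathcal G=\mathcal G-z\mathcal GH_i\mathcal G+z^2\mathcal GH_i\mathcal G'H_i\mathcal G.
\]
Thus $F$ changes by at most $\Delta_i=C_b(\tau|\operatorname{tr}H_i\mathcal G\Theta'\mathcal G|+e_i)$. For every $\tau>0$,
\[
\sum_i\Delta_i^2\le v:=C_b(\tau^{-2}+\tau^{-4})\|\Theta\|\Tr\Theta/m.
\]
By \cite[Theorem~6.7]{BLM}, applied to $\pm F$, such a pointwise bound implies $\Pp(|F-\E F|>w)\le2e^{-w^2/(2v)}$. This proves the first part of (ii). The second follows from the triangle inequality for sub-Gaussian norms and the identity
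\begin{equation}\label{intD}
\log D_\tau=m\log\tau+\int_\tau^\infty(m-\Tr f_u)\,\frac{\ud u}u.
\end{equation}

Let $M^\circ$ be obtained by replacing the $\zeta_i$ with standard Gaussian variables $g_i$, and let $\tau\ge m^{-1/10}$. By the resolvent identity above, changing the $i$-th variable by at most $2b$ multiplies $e_i$ by at most $C_b$. Throughout this range, $|\partial_i^3F|\le C_be_i/(\tau\sqrt m)$. Differentiate $\E F(\sqrt u\zeta+\sqrt{1-u}\,g)$ in $u$. Expand by Taylor's formula in $\zeta_i$, and integrate by parts in $g_i$. The terms with second derivatives cancel, which leaves
\begin{equation}\label{comp}
|\E F(M)-\E F(M^\circ)|\le C_b\tau^{-3}m^{-1/2}\Tr\Theta.
\end{equation}
For $m\ge m_0(b)$ the right side is at most $\tau\Tr\Theta$.

By \eqref{frame}, $M^\circ$ has the law of $\sqrt{0.9}\,\Gamma$ plus an independent matrix. For (i) we may assume $\tau\le1/2$. Delete $k=\lceil\tau m\rceil$ columns of $M^\circ$, and let $d_l$ be the distance from a remaining column to the span of the other remaining ones. Interlacing and the negative second moment identity, as in \cite{TV}, give
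\[
\Tr f_\tau(M^\circ)\le k+\tau^2\sum_ld_l^{-2}.
\]
Each $md_l^2/0.9$ stochastically dominates a chi-square variable with $k+1$ degrees of freedom, so $\E d_l^{-2}\le Cm/k$. Hence $\E\Tr f_\tau(M^\circ)\le C\tau m$, and \eqref{comp} gives (i).

If $(B_i)$ is isotropic, then $M^\circ$ has the law of $\Gamma$, and $\E f_\tau(\Gamma)$ is a scalar by unitary invariance. This proves the first part of (iii). For the second, insert \eqref{comp} with $\Theta=I$ into \eqref{intD}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemdeloc}]
By symmetry it suffices to treat the first set, which we call $S$. Only indices with $\|B_i\|_2^2>p/2$ can belong to it, and there are at most $2\beta m^2/p$ of them. Put $k=\lceil j\log m\rceil$.

Suppose that $|S|>jm/100$. As in Maurey's empirical method, choose $i_1,\dots,i_k$ independently and uniformly from $S$, and put $\Theta=\sum_lB_{i_l}^*B_{i_l}$. Isotropy gives $\sum_iB_i^*B_i=\beta mI$ and $\|B_i\|_2\le1$. So the mean of $\Theta$ has norm at most $C\log m$. By \eqref{bern}, some choice of the indices satisfies
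\[
\|\Theta\|\le C\log m,\qquad\Tr\Theta\le k,\qquad\Tr\Theta f_{\tau_0}(M_K)>kp/2.
\]

Now fix any $k$-tuple with the first two properties. If $\tau_0$ is a small multiple of $p$, Lemma~\ref{lemmacro}(iii) gives $\E\Tr\Theta f_{\tau_0}(M_K)\le kp/4$. By Lemma~\ref{lemmacro}(ii), the third property then has probability at most $\exp(-c_pkm/\log m)\le e^{-c_pjm}$. There are at most $\exp(C_pj\log^2m)$ possible tuples, and a union bound completes the proof.
\end{proof}

\end{document}
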